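\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\Be}{\mathrm{Beta}}
\newcommand{\ii}{\mathrm{i}}

\title{Colored plane trees and Mellin convolutions of beta distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Counting plane trees with finitely many weighted colors and symmetric nonnegative edge weights gives the moments of a probability measure. We prove that, up to dilation, exactly three of these measures are Mellin convolutions of two beta distributions. Their moments are $\binom{2n}{n}$, $\binom{3n}{n}$ and $\binom{4n}{2n}$, each divided by $n+1$. We also give necessary conditions for the moments to be hypergeometric, and construct an infinite family of examples. If the counts with a prescribed root color are hypergeometric as well, and no color is isolated, then the coloring rule reduces to that of $k$-plane trees.
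\end{abstract}

\maketitle

\section{Introduction}

A \textit{$k$-plane tree} is a rooted plane tree with vertices labeled by $1,\ldots,k$, in which adjacent labels add up to at most $k+1$. Gu, Prodinger and Wagner \cite{gpw} showed that there are
\begin{equation}\label{gpw}
\binom{(k+1)n}{n}\frac{k}{n+1}
\end{equation}
such trees with $n$ edges, and suggested trying other restrictions on adjacent labels. For $k=2$, M{\l}otkowski and Penson \cite{mp} identified the corresponding probability measure as the Mellin convolution
\begin{equation}\label{muzero}
\mu_0=\Be(1/3,1/6)\circ\Be(2/3,4/3)\circ\delta_{27/4}.
\end{equation}
Cunden, Ligab\`o and Monni \cite{clm} obtained a beta factorization for every $k$, and restrictions given by Young diagrams were studied in \cite{bc,bchw}. Dimitrov, Fox, Hadaway, Tharp and Wagner \cite{dfhtw} consider rules which may distinguish parent from child. They find a number of hypergeometric counting sequences and ask when such a sequence occurs (their Question~2).

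Every symmetric rule with finitely many colors and nonnegative weights defines a probability measure. Here we ask how exceptional formula (\ref{muzero}) is: which of these measures are Mellin convolutions of two beta distributions? We will see that, up to dilation, there are only three: the Marchenko-Pastur distribution, $\mu_0$, and
\[
\Be(1/4,1/4)\circ\Be(3/4,5/4)\circ\delta_{16}.
\]
The last one comes from a signed version of $3$-plane trees, counted by
\[
\binom{4n}{2n}\frac{6}{n+1}:\qquad 6, 18, 140, 1386, 15444, 184756,\ldots.
\]

First we establish some properties of the generating functions, and count signed $k$-plane trees for all $k$. Next we show that whenever the moments $s_n$ of a symmetric rule are hypergeometric, the measure is a Mellin convolution of beta distributions, apart from a possible atom at $0$. From this we derive the classification (Theorem~\ref{three}). The final section contains two more consequences for hypergeometric $s_n$. If the weights of the colors are rational, then $(n+1)s_n$, $n\ge1$, is up to normalization an integral ratio of factorials of Chebyshev's type. If no color is isolated and the count is hypergeometric for each root color too, then the rule reduces to that of $k$-plane trees. For three or more beta factors our conditions on the measure are only necessary, and we do not obtain a complete list.

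\section{The generating functions}

By a \textit{rule} we mean numbers $w_1,\ldots,w_q>0$ with sum $1$, together with a nonzero symmetric $q\times q$ matrix $A$ with nonnegative entries. Colors $i,j$, possibly equal, are \textit{adjacent} if $A_{ij}>0$. A color is \textit{isolated} if no color is adjacent to it. The weight of a rooted plane tree colored by $1,\ldots,q$ is the product of $w_i$ over its vertices and of $A_{ij}$ over its edges. Let $s_n$ be the total weight of the trees with $n$ edges. If $w_i=1/q$ and $A_{ij}\in\{0,q\}$, then $qs_n$ is simply the number of admissible colored trees.

Let $T_i(z)$ be the generating function of the trees with root color $i$, where $z$ marks edges and the weight of the root is omitted. Then
\begin{equation}\label{system}
\frac{1}{T_i}=1-z\sum_{j}A_{ij}w_jT_j,\qquad
M(z):=\sum_{n\ge0}s_nz^n=\sum_i w_iT_i(z).
\end{equation}
This system has a unique solution in power series. Its Jacobian at $z=0$ is invertible, so the $T_i$ are algebraic. Between $0$ and the radius of convergence of $M$ we have $zA_{ij}w_jT_j<1$, hence all the $T_i$ are bounded there.

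Consider the infinite tree of all words in the colors which begin with $i$. Let $J$ be its adjacency operator, with weight $\sqrt{A_{jl}w_l}$ on the edge from a word ending in $j$ to its extension by $l$. Closed walks from the root encode colored plane trees. So $T_i$ is the moment generating function of the spectral measure $\mu_i$ of $J^2$ at the root. Therefore $s_n$ are the moments of the compactly supported probability measure $\mu=\sum_iw_i\mu_i$ on $[0,\infty)$, which we call \textit{the measure of the rule}. Multiplying $A$ by a constant dilates $\mu$. In random matrix terms, $\mu$ is the limiting spectral distribution of the square of a Hermitian matrix with block sizes proportional to $w_i$ and variance profile $A$, see \cite{aek,kr}.

Throughout the paper we write
\[
Y=zM,\qquad U=Y'=\sum_{n\ge0}(n+1)s_nz^n,\qquad\theta=z\frac{d}{dz}.
\]
The symmetry of $A$ has the following two consequences. Computations of this kind are familiar for the principal solution of (\ref{system}), see \cite{aek}. We will need them on all branches.

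\begin{proposition}\label{identities}
For every rule we have
\begin{equation}\label{logder}
U=1+2\sum_iw_i\frac{\theta T_i}{T_i},
\end{equation}
and every analytic continuation of $Y$ satisfies
\begin{equation}\label{bound}
|\Im Y(z)|\le|z|.
\end{equation}
\end{proposition}

\begin{proof}
Put $y_i=zT_i$, so that $\sum_jA_{ij}w_jy_j=1-1/T_i$. As $A$ is symmetric,
\[
\sum_iw_iy_i'\,(1-1/T_i)=\sum_iw_iy_i\,(1-1/T_i)'.
\]
The right side equals $\sum_iw_i\theta T_i/T_i$ and the left side equals $U-1-\sum_iw_i\theta T_i/T_i$. This gives (\ref{logder}).

Now continue all the $T_i$ along a path which avoids their finitely many singular points. Equations (\ref{system}) persist, and
\[
\overline{Y}-\overline{z}\sum_iw_i\frac{\overline{T_i}}{T_i}
=\sum_{i,j}A_{ij}w_iw_j\overline{y_i}\,y_j
\]
is real. Since $|\overline{T_i}/T_i|=1$, we get (\ref{bound}). At the omitted points it follows by continuity.
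\end{proof}

For a nonzero algebraic function $f$, every branch of $\theta f/f$ has rational limits at $0$ and at $\infty$. Thus, by (\ref{logder}), every branch of $U$ has finite limits at these two points, and they lie in the real field
\[
\mathbb{K}=\mathbb{Q}(w_1,\ldots,w_q).
\]

For equal weights $w_i$, the next statement follows from a theorem of Kr\"uger and Renfrew \cite[Theorem~2.8]{kr}. We give a short proof for arbitrary weights, using their idea of balancing complementary classes of colors.

\begin{proposition}\label{edge}
If $\mu(\{0\})=0$, then there is an integer $m\ge2$ such that $M(-\tau)\asymp\tau^{-1/m}$ as $\tau\to+\infty$.
\end{proposition}

\begin{proof}
The functions $T_i(-\tau)=\int(1+\tau x)^{-1}d\mu_i(x)$ are positive, algebraic and tend to $0$. So $T_i(-\tau)\asymp\tau^{-e_i}$ for some $e_i>0$. At $z=-\tau$ the system (\ref{system}) reads
\begin{equation}\label{balance}
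w_i=w_iT_i+\sum_jP_{ij},\qquad P_{ij}=P_{ji}=\tau A_{ij}w_iw_jT_iT_j\ge0.
\end{equation}
Hence $e_i+e_j\ge1$ for adjacent colors, and for every $i$ equality holds with some adjacent $j$. In particular the set $E=\{e_1,\ldots,e_q\}$ is invariant under $e\mapsto1-e$. For $e\in E$ put $I_e=\{i:e_i=e\}$ and
\[
D_e=\sum_{i\in I_e}\Big(w_iT_i+\sum_{j\notin I_{1-e}}P_{ij}\Big).
\]
Summing (\ref{balance}) over $I_e$ and over $I_{1-e}$, we find that $D_e-D_{1-e}$ is constant. Both terms tend to $0$, so $D_e=D_{1-e}$.

We have $D_e\asymp\tau^{-d(e)}$, where $d(e)$ is the least among $e$ and the positive numbers $e_i+e_j-1$ with $i\in I_e$ and $j$ adjacent to $i$. Thus $d(e)=d(1-e)$. Let $d=\min_e d(e)$ and $E^*=\{e\in E:d(e)=d\}$. If $e\in E^*$ and $e\ne d$, then there are adjacent colors $i\in I_e$ and $j$ with $e+e_j-1=d$. It follows that $e_j\in E^*$, and so $e-d=1-e_j\in E^*$.

This descent can stop only at $d$. Therefore $d\in E^*$, and all elements of $E^*$, including $1-d$, are positive integer multiples of $d$. So $d=1/m$ with $m\ge2$. Finally $d=\min E$, because $d\le d(e)\le e$ for all $e\in E$.
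\end{proof}

Now we introduce our examples. A \textit{signed $k$-plane tree} is a rooted plane tree with vertices labeled by $\pm1,\ldots,\pm k$, in which adjacent labels $i,j$ satisfy $|i|+|j|\le k+1$, and have the same sign if $|i|+|j|=k+1$.

\begin{proposition}\label{signed}
The number of signed $k$-plane trees with $n$ edges is
\[
\frac{2k}{n+1}\,4^n\binom{((k+1)n-1)/2}{n}.
\]
For odd $k=2p-1$ it is equal to
\begin{equation}\label{signedodd}
\frac{2k}{n+1}\cdot\frac{(2pn)!\,((p-1)n)!}{(pn)!\,((2p-2)n)!\,n!}.
\end{equation}
\end{proposition}

\begin{proof}
The trees with root label $i$ and those with root label $-i$ have the same generating function $F_i$. These functions are determined by
\[
\frac{1}{F_i}=1-2z\sum_{j=1}^{k-i}F_j-zF_{k+1-i},\qquad1\le i\le k.
\]
Define the power series $v=z+\cdots$ by $z=v(1-4v)^{(k-1)/2}$, and put $\xi=\sqrt{1-4v}$. Then $4z=\xi^{k-1}(1-\xi^2)$. The series $F_i=2\xi^{i-k}/(1+\xi)$ satisfy $2zF_j=(1-\xi)\xi^{j-1}$, so for them the right side above is
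\[
\xi^{k-i}-\tfrac12(1-\xi)\xi^{k-i}=\tfrac12(1+\xi)\xi^{k-i}=1/F_i.
\]
Hence they are the solution, and $2z\sum_iF_i=1-(1-4v)^{k/2}$. By Lagrange inversion the coefficient of $z^{n+1}$ in this series is
\[
\frac{2k}{n+1}\,[v^n]\,(1-4v)^{-((k-1)n+1)/2},
\]
which is the first formula. The second follows from $\Gamma(N+1/2)=\sqrt{\pi}\,(2N)!/(4^NN!)$.
\end{proof}

\section{The measure}

Write $(a)_n=a(a+1)\cdots(a+n-1)$. For $a,b>0$ the distribution $\Be(a,b)$ has moments $(a)_n/(a+b)_n$. The \textit{Mellin convolution} $\circ$ gives the law of a product of independent random variables, so it multiplies moments. We call a positive sequence $a_n$ \textit{hypergeometric} if $a_{n+1}/a_n$ agrees with a rational function of $n$ for all large $n$.

We begin with the case $k=3$ of Proposition~\ref{signed}.

\begin{proposition}\label{newmeasure}
The measure of signed $3$-plane trees has moments $\binom{4n}{2n}\frac{1}{n+1}$. It is equal to
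\[
\nu_0=\Be(1/4,1/4)\circ\Be(3/4,5/4)\circ\delta_{16}
\]
and has the density
\[
\frac{(2+\sqrt{x})\sqrt{4-\sqrt{x}}}{12\pi x^{3/4}},\qquad0<x<16.
\]
\end{proposition}

\begin{proof}
The moments are given by (\ref{signedodd}) with $p=2$, and they equal $16^n(1/4)_n(3/4)_n/\big((1/2)_n(2)_n\big)$. Substituting $x=y^2$, we find that the $n$th moment of the stated density is
\[
\int_0^4y^{2n}\,\frac{2+y}{3}\cdot\frac{1}{2\pi}\sqrt{\frac{4-y}{y}}\,dy
=\frac{2C_{2n}+C_{2n+1}}{3}=\binom{4n}{2n}\frac{1}{n+1},
\]
where $C_n$ are the Catalan numbers.
\end{proof}

To treat an arbitrary rule we use monodromy. Branches are regarded as germs at $z=1/2$. By $h_0,h_1,h_\infty$ we denote continuation along the standard loops around $0,1,\infty$, whose product is the identity. We need two facts, for which we refer to Beukers and Heckman \cite[Sections 2--4]{bh}.

\begin{itemize}
\item[(F1)] Suppose a linear differential equation has holomorphic coefficients near a point, and the leading one has a simple zero there. Then the solutions holomorphic at this point form a subspace of codimension at most one.
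\item[(F2)] Suppose $h_0,h_1,h_\infty$ have product $1$ and generate a finite irreducible subgroup of $GL_r(\mathbb{C})$, and $h_1-1$ has rank one. Then the eigenvalues of $h_\infty$ and those of $h_0^{-1}$ are $2r$ distinct points which alternate on the unit circle.
\end{itemize}

\begin{proposition}\label{split}
Let $f=\sum a_nz^n$ be algebraic, with radius of convergence $1$, and bounded on $[0,1)$. Assume that $a_n$ is hypergeometric. Then $f$ continues along every path in $\mathbb{C}\setminus\{0,1\}$, and all its branches are bounded near $1$. Moreover $f=\rho+f^\circ$, where $\rho$ is a Laurent polynomial and the branches of $f^\circ$ span an irreducible representation $\mathcal{V}_f$ of the monodromy group, on which $h_1-1$ has rank one.
\end{proposition}

\begin{proof}
For large $n$ we have $Q(n)a_n=P(n-1)a_{n-1}$, with monic polynomials $P,Q$ of the same degree. After multiplying both sides by a polynomial which vanishes at small $n$, this holds for all $n\ge0$, with $a_{-1}=0$. So $f$ is annihilated by $Q(\theta)-zP(\theta)$, whose only singular points are $0,1,\infty$.

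By Pringsheim's theorem $f$ is singular at $1$. Being algebraic and bounded, it is ramified there. By (F1), every solution near $1$ is a multiple of $f$ plus a holomorphic function. Hence all branches are bounded near $1$, and $h_1-1$ has rank one on their span.

The monodromy group is finite, so this span is a direct sum of irreducible subspaces. On exactly one of them, $\mathcal{V}_f$, the action of $h_1$ is nontrivial. The component $\rho$ of $f$ in the sum of the others is fixed by $h_1$. It is also fixed by $h_0$, because $f$ is. So $\rho$ is rational, with no poles in $\mathbb{C}\setminus\{0\}$. The remaining component $f^\circ$ is nonzero and therefore generates $\mathcal{V}_f$.
\end{proof}

\begin{theorem}\label{structure}
Assume that the moments $s_n$ of a rule are hypergeometric. Then there exist $r\ge1$, $c>0$, $\kappa\in[0,1)$ and rational numbers
\begin{equation}\label{interlace}
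0<\alpha_1<\beta_1<\cdots<\alpha_r<\beta_r=1
\end{equation}
such that
\begin{equation}\label{moments}
s_n=\frac{(1-\kappa)\,c^n}{n+1}\prod_{j=1}^r\frac{(\alpha_j)_n}{(\beta_j)_n},\qquad n\ge1.
\end{equation}
Thus $\mu=\kappa\delta_0+(1-\kappa)\nu$, where $\nu$ is the Mellin convolution of $\delta_c$, of $\Be(\alpha_j,\beta_j-\alpha_j)$ for $j<r$, and of $\Be(\alpha_r,2-\alpha_r)$.

The polynomials $\prod_j(X-e^{2\pi\ii\alpha_j})$ and $\prod_j(X-e^{2\pi\ii\beta_j})$ have coefficients in $\mathbb{K}$. In particular $\alpha_j+\alpha_{r+1-j}=1$ for $j\le r$, and $\beta_j+\beta_{r-j}=1$ for $j<r$. If $\kappa=0$, then $1/\alpha_1$ is an integer.
\end{theorem}

\begin{proof}
Rescale $A$ so that $M$ has radius of convergence $1$, and apply Proposition~\ref{split} to $M$. The map $f\mapsto(zf)'$ commutes with continuation and is nonzero on $\mathcal{V}_M$. So it takes $\mathcal{V}_M$ isomorphically onto a space $\mathcal{V}$, and
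\[
U=\kappa+\omega,\qquad\omega\in\mathcal{V}\setminus\{0\},\qquad h_0\omega=\omega,
\]
where $\kappa$ is a Laurent polynomial. Let $r=\dim\mathcal{V}$, and let $G\subset GL(\mathcal{V})$ be the monodromy group.

As $\mathcal{V}$ has no nonzero invariant vector, $\kappa$ is the average of the branches of $U$. By the remark after Proposition~\ref{identities}, $\kappa$ is therefore a constant in $\mathbb{K}$, and all elements of $\mathcal{V}$ are bounded at $0$ and $\infty$. Their Puiseux exponents at $1$ exceed $-1$, since the elements of $\mathcal{V}_M$ are bounded there.

Let $e^{2\pi\ii\alpha_j}$ and $e^{2\pi\ii\beta_j}$ be the eigenvalues of $h_\infty$ and $h_0^{-1}$, with $\alpha_j,\beta_j\in(0,1]$ in increasing order. These parameters are rational, and $\beta_r=1$ because $h_0\omega=\omega$. Now (F2) gives (\ref{interlace}). In particular $\sigma:=\sum_j(\beta_j-\alpha_j)<1$.

Next we find the differential equation of $\mathcal{V}$. Take a basis $f_1,\ldots,f_r$ and put $D=\det(\theta^{l-1}f_j)_{l,j=1}^r$. Up to holomorphic factors, the eigenvectors of $h_0$ are $z^{1-\beta_j}$ near $0$, and those of $h_\infty$ are $z^{-\alpha_j}$ near $\infty$. Near $1$ there is a basis which consists of $r-1$ holomorphic functions and of $(1-z)^\varepsilon$ times a holomorphic function, with $-1<\varepsilon<0$. So the orders of $D$ at $0,\infty,1$ are
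\[
\sum_j(1-\beta_j)+N_0,\qquad\sum_j\alpha_j+N_\infty,\qquad\varepsilon-(r-1)+N_1,
\]
with nonnegative integers $N_0,N_\infty,N_1$. Let $N$ be the sum of these three integers and of the orders of all other zeros of $D$. A power of $D$ is rational, so the orders add up to zero. This means that
\[
N=\sigma-1-\varepsilon<1,
\]
and hence $N=0$.

By Cramer's rule, $\mathcal{V}$ is the kernel of an operator $L=\theta^r+\sum_{l<r}p_l\theta^l$. Each $p_l$ is a rational function of the form $\pm D_l/D$, where $D_l$ is a determinant like $D$, with derivatives of order at most $r$. The same local bases show that $p_l$ is holomorphic on the Riemann sphere, except for at most a simple pole at $1$. Thus $(1-z)L=Q(\theta)-zP(\theta)$ with monic $P,Q$ of degree $r$. Since $N_0=N_\infty=0$, the exponents of the eigenvectors are exactly as written above, and so
\[
Q(\theta)=\prod_j(\theta+\beta_j-1),\qquad P(\theta)=\prod_j(\theta+\alpha_j).
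\]

The function $\omega$ is holomorphic at $0$, and $\omega(0)=1-\kappa$. So the equation $L\omega=0$ gives (\ref{moments}) with $c=1$, and $s_1>0$ gives $\kappa<1$. Since $(n+1)(1)_n=(2)_n$, the compactly supported measures $\mu$ and $\kappa\delta_0+(1-\kappa)\nu$ have the same moments. They are therefore equal, and $\kappa=\mu(\{0\})\ge0$.

Now put $\lambda(f)=\lim_{z\to0^+}f(z)$ for $f\in\mathcal{V}$. We know that $\lambda(\omega)\ne0$ and that $\lambda(g\omega)\in\mathbb{K}$ for all $g\in G$. By irreducibility, $f\mapsto(\lambda(gf))_{g\in G}$ embeds $\mathcal{V}$ in $\mathbb{C}^G$, and it takes the orbit $G\omega$ into $\mathbb{K}^G$. So, in a basis chosen from $G\omega$, every element of $G\omega$ has coordinates in $\mathbb{K}$, and all matrices of $G$ have entries in $\mathbb{K}$. This proves the claim about the two polynomials. The symmetry of the parameters follows because $\mathbb{K}\subset\mathbb{R}$.

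Finally let $\kappa=0$. For $0<a<1$ we have
\[
\int_0^\infty\tau^{a-1}M(-\tau)\,d\tau=\frac{\pi}{\sin\pi a}\int x^{-a}\,d\mu(x).
\]
The right side is finite exactly when $a<\alpha_1$. By Proposition~\ref{edge}, the left side is finite exactly when $a<1/m$. Hence $\alpha_1=1/m$.
\end{proof}

We are ready for the classification.

\begin{theorem}\label{three}
A measure of the form $\Be(a,b)\circ\Be(a',b')\circ\delta_c$, with positive parameters, is the measure of a rule if and only if it is a dilation of one of the measures with moments
\[
\binom{2n}{n}\frac{1}{n+1},\qquad\binom{3n}{n}\frac{1}{n+1},\qquad\binom{4n}{2n}\frac{1}{n+1}.
\]
These correspond to plane trees, $2$-plane trees and signed $3$-plane trees respectively.
\end{theorem}

\begin{proof}
The first measure is $\Be(1/2,1/2)\circ\Be(1,1)\circ\delta_4$, and the other two are $\mu_0$ and $\nu_0$. So all three occur.

Conversely, suppose that the measure of a rule has the stated form. Then Theorem~\ref{structure} applies, with $\kappa=0$, and we can rescale $A$ so that $c=1$ in (\ref{moments}). In lowest terms, the numerator of $s_{n+1}/s_n$ is $\prod_j(n+\alpha_j)$, so $r\le2$. If $r=1$, then $\alpha_1=1/2$ and we get the first measure. If $r=2$, then
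\[
\alpha_1=1/m,\qquad\beta_1=1/2,\qquad\alpha_2=1-1/m
\]
for an integer $m\ge3$. The values $m=3,4$ give $\mu_0$ and $\nu_0$. It remains to exclude $m\ge5$, and we do this by means of (\ref{bound}).

Put $2z=1-\cos m\psi$. A classical formula \cite[15.4.14]{dlmf} gives
\[
U={}_2F_1\Big(\frac1m,1-\frac1m;\frac12\,\Big|\,z\Big)
=\frac{\cos((m-2)\psi/2)}{\cos(m\psi/2)}.
\]
Hence $2\,dY/d\psi=m\sin((m-1)\psi)+m\sin\psi$, and
\[
2Y=\frac{m}{m-1}\big(1-\cos((m-1)\psi)\big)+m(1-\cos\psi).
\]
As $\psi$ moves in the complex plane, this formula continues $Y$ analytically. So (\ref{bound}) must hold for all $\psi\in\mathbb{C}$.

Choose a real $\gamma$ such that $(m-1)\gamma\in\pi/2+2\pi\mathbb{Z}$ and $\sin\gamma>0.8$. For $m=5$ we take $\gamma=5\pi/8$. For $m\ge6$ there is a solution within $\pi/5$ of $\pi/2$, and $\cos(\pi/5)>0.8$. Note that $\cos m\gamma=-\sin\gamma$. At $\psi=\gamma+2\ii/m$ we get
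\[
2|z|=\cosh2+\sin\gamma,\qquad
2\,\Im Y=\frac{m}{m-1}\sinh\frac{2(m-1)}{m}+m\sinh\frac2m\,\sin\gamma.
\]
The function $\sinh(u)/u$ is increasing and exceeds $1$ for $u>0$. Therefore, for $m\ge5$,
\[
2\,\Im Y-2|z|\ge\frac54\sinh\frac85-\cosh2+\sin\gamma>2.969-3.763+0.8>0,
\]
which contradicts (\ref{bound}).
\end{proof}

\section{Relations with reflection groups}

We keep the notation from the proof of Theorem~\ref{structure}. That proof shows that $G$ preserves the real span $\mathcal{V}_{\mathbb{R}}$ of the orbit $G\omega$, and that $\dim\mathcal{V}_{\mathbb{R}}=r$. Fix an invariant inner product on this space. Then $G$ is a finite orthogonal group, generated by the reflection $h_1$ and by the element $h_0$, which fixes $\omega$.

If the weights $w_i$ are rational, then $G$ is defined over $\mathbb{Q}$, and we are led to ratios of factorials. The link between integral factorial ratios and finite hypergeometric groups is due to Rodriguez-Villegas \cite{rv}. Delaygue and Rivoal \cite[Theorem~2]{dr} proved, by arithmetic methods, that an algebraic hypergeometric series $F$ with rational parameters is factorial exactly when $\exp\int F\,dz/z$ is algebraic. In view of (\ref{logder}), their result is closely related to the next one.

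\begin{theorem}\label{factorial}
Assume that the weights $w_i$ are rational and that $s_n$ is hypergeometric. Then there are $C>0$ and positive integers $a_1,\ldots,a_K$, $b_1,\ldots,b_{K+1}$, with $\sum a_j=\sum b_j$, such that
\[
s_n=\frac{(1-\kappa)\,C^n}{n+1}\cdot\frac{(a_1n)!\cdots(a_Kn)!}{(b_1n)!\cdots(b_{K+1}n)!},\qquad n\ge1,
\]
where $\kappa=\mu(\{0\})$. The ratio of factorials is an integer for every $n$.
\end{theorem}

\begin{proof}
The two polynomials in Theorem~\ref{structure} are now products of cyclotomic polynomials. So their quotient can be written as $\prod_j(X^{a_j}-1)/\prod_j(X^{b_j}-1)$. Comparing degrees gives $\sum a_j=\sum b_j$. The quotient has a simple pole at $X=1$, so there is one more $b_j$ than $a_j$. The formula now follows from (\ref{moments}) and $(an)!=a^{an}\prod_{l=1}^a(l/a)_n$.

For $0\le y\le1$ we have
\[
\sum_j\lfloor a_jy\rfloor-\sum_j\lfloor b_jy\rfloor
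=\#\{j:\alpha_j\le y\}-\#\{j:\beta_j\le y\}\ge0,
\]
by (\ref{interlace}). The left side has period $1$. Hence, by Legendre's formula, every prime has a nonnegative exponent in the ratio.
\end{proof}

Bober \cite{bober} classified such ratios. Up to replacing $n$ by a multiple of $n$, there are three two-parameter families and 52 sporadic cases. The ratios in (\ref{gpw}) lie in his first family, and those in (\ref{signedodd}), for $p\ge2$, lie in the second.

For $2$-plane trees, the counts with a given root color are hypergeometric too, see \cite{mp}. We will show that this stronger property characterizes $k$-plane trees. Let $B=\mathcal{B}_{k+1}(z)$ be the power series defined by $B=1+zB^{k+1}$. Then, for $j\ge1$,
\begin{equation}\label{bidentity}
\frac{1-B^{-j}}{z}=B^{k+1-j}+\cdots+B^k,
\end{equation}
and by \cite[(5.60), (5.61)]{gkp}
\begin{equation}\label{lambert}
[z^n]B^j=\frac{j}{(k+1)n+j}\binom{(k+1)n+j}{n},\qquad
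\sum_{n\ge0}\binom{(k+1)n}{n}z^n=\frac{B}{k+1-kB}.
\end{equation}

\begin{theorem}\label{rooted}
For a rule without isolated colors the following are equivalent.
\begin{itemize}
\item[(i)] The sequence $s_n$ and the coefficient sequences of $T_1,\ldots,T_q$ are all hypergeometric.
\item[(ii)] There exist $k\ge1$, $c>0$ and a map $\ell$ from the colors onto $\{1,\ldots,k\}$ such that, for every color $i$ and every $l\in\{1,\ldots,k\}$,
\[
\sum_{j:\,\ell(j)=l}A_{ij}w_j=
\begin{cases}c&\text{if }\ell(i)+l\le k+1,\\0&\text{otherwise.}\end{cases}
\]
\end{itemize}
In this case $T_i(z)=\mathcal{B}_{k+1}(cz)^{k+1-\ell(i)}$ and $s_n=c^n\binom{(k+1)n}{n}\frac{1}{n+1}$.
\end{theorem}

\begin{proof}
Assume (ii). By (\ref{bidentity}) the stated $T_i$ solve (\ref{system}), and by (\ref{lambert}) their coefficients are hypergeometric. Sum $A_{ij}w_iw_j$ over $\ell(i)=1$, $\ell(j)=l$ in both orders. This shows that all classes of $\ell$ have the same total weight. So $s_n$ is $c^n$ times the corresponding moment for $k$-plane trees, and (\ref{gpw}) applies.

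Now assume (i), and rescale $A$ so that $M$ has radius of convergence $1$. Two hypergeometric sequences are \textit{similar} if their ratio is eventually a rational function. Pairwise dissimilar ones are linearly independent, even after discarding initial terms \cite{pwz}. Group the terms of $s_n=\sum_iw_i[z^n]T_i$ by similarity. Each group has a positive sum, so all the terms must be similar to $s_n$.

Proposition~\ref{split} therefore gives $T_i=\rho_i+T_i^\circ$. There are also nonzero polynomials $P_i,Q_i$ with $Q_i(\theta)T_i=P_i(\theta)U$. Subtracting the average over all branches, we get $Q_i(\theta)T_i^\circ=P_i(\theta)\omega$. A nonzero polynomial in $\theta$ annihilates no function ramified at $1$. So, by irreducibility, there is an isomorphism $\phi_i:\mathcal{V}\to\mathcal{V}_{T_i}$ which commutes with continuation and takes $\omega$ to $T_i^\circ$. Define affine maps on $\mathcal{V}_{\mathbb{R}}$ by
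\[
\Phi_i(p)=\rho_i+\phi_i(p),\qquad\Psi_i(p)=1-z\sum_jA_{ij}w_j\Phi_j(p).
\]
Each $\Phi_i$ is injective. Continuing (\ref{system}), we see that $\Phi_i\Psi_i=1$ on the orbit $O=G\omega$.

We claim that $O$ is the vertex set of a regular simplex. Call two distinct points of $O$ \textit{neighbors} if a reflection in $G$ exchanges them. The reflections generate a normal subgroup $G_1$, and $G=G_1\langle h_0\rangle$. Hence $O=G_1\omega$, and the graph of neighbors is connected.

Suppose that $p\in O$ has two distinct neighbors $gp$ and $g'p$, where $g,g'$ are reflections. The orbit $O'$ of $p$ under the dihedral group $\langle g,g'\rangle$ lies on a circle, with center $o$, say. We show that if $|O'|\ge4$, then
\begin{equation}\label{center}
\Phi_i(o)=\Psi_i(o)=0\qquad\text{for all }i.
\end{equation}

First let $|O'|\ge5$. Parametrize the circle by $|\zeta|=1$. Then $\Phi_i$ and $\Psi_i$ become Laurent polynomials in $\zeta$ with exponents $-1,0,1$, whose constant terms are $\Phi_i(o)$ and $\Psi_i(o)$. Their product equals $1$ at five points, hence identically. So both are monomials. They are not constant, because $\Phi_i$ is injective, and (\ref{center}) follows.

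If $|O'|=4$, then the dihedral group has order $4$ or $8$, and $O'$ consists of two antipodal pairs. For each pair $p_1,p_2$ we have
\[
\Phi_i(p_1)+\Phi_i(p_2)=2\Phi_i(o),\qquad
\frac{1}{\Phi_i(p_1)}+\frac{1}{\Phi_i(p_2)}=2\Psi_i(o).
\]
If $\Phi_i(o)\ne0$, then the two pairs of values have the same sum and the same product, which contradicts injectivity. So $\Phi_i(o)=0$, and then also $\Psi_i(o)=0$.

But (\ref{center}) is incompatible with the definition of $\Psi_i$. Thus $|O'|=3$, the dihedral group has order $6$, and $p,gp,g'p$ are mutual neighbors forming an equilateral triangle. By connectedness, all points of $O$ are neighbors and are equidistant. This proves the claim.

The vectors of $O$ span $\mathcal{V}$ and add up to $0$, so $|O|=r+1$. An element of $G$ with $d$ cycles on $O$ has a fixed space of dimension $d-1$. By (\ref{interlace}), $h_\infty$ is then a cycle of length $r+1$, while $h_0$ fixes $\omega$ and permutes the other $r$ points cyclically. Writing $k=r$, we obtain $\alpha_j=j/(k+1)$ and $\beta_j=j/k$. After another rescaling of $A$, formulas (\ref{moments}) and (\ref{lambert}) give
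\[
U=\kappa+(1-\kappa)\frac{B}{k+1-kB},\qquad z=\frac{B-1}{B^{k+1}}.
\]

Every loop which fixes $U$ also fixes $T_i$, so $T_i\in\mathbb{C}(z,U)=\mathbb{C}(B)$. By Proposition~\ref{split}, $T_i$ is finite wherever $z\ne0,\infty$, and $T_i=1$ at $B=1$. So $T_i$ is a Laurent polynomial in $B$. By (\ref{system}), the same is true of $1/T_i$. Consequently $T_i=B^{m_i}$ for an integer $m_i$, and $m_i=[z]T_i>0$. From (\ref{system}) and (\ref{bidentity}) we get
\[
\sum_jA_{ij}w_jB^{m_j}=B^{k+1-m_i}+\cdots+B^k.
\]
Only positive powers occur on the left, so $m_i\le k$. Some color has $m_j=k$, and its equation shows that all the values $1,\ldots,k$ are taken. Comparing coefficients, we obtain (ii) with $\ell(i)=k+1-m_i$.
\end{proof}

The condition on the root colors cannot be dropped from (i). Indeed, the moments of $\nu_0$ are hypergeometric, but their parameters $\alpha_1=1/4$, $\alpha_2=3/4$ are not of the form $j/(k+1)$, $1\le j\le k$.

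Not every ratio on Bober's list comes from a rule with $\kappa=0$. The ratio $(6n)!\,n!/\big((3n)!\,(2n)!^2\big)$ is the case $m=6$, which was excluded in Theorem~\ref{three}. For rational weights $w_i$, $\kappa=0$ and $r=3$, Theorem~\ref{structure} leaves three candidates for $(n+1)s_n$, up to dilation:
\[
\binom{4n}{n},\qquad\frac{(6n)!\,(2n)!}{(4n)!\,(3n)!\,n!},\qquad\binom{6n}{3n}.
\]
The first comes from $3$-plane trees and the second from signed $5$-plane trees. We do not know whether the third comes from a rule.

\end{document}
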